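\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{\textbf{On the Optimal Uniform Approximation of Infinitely Divisible Laws by Finite Poisson Sums, with Applications to Bayesian Nonparametric Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every infinitely divisible law on $\R^d$ is a weak limit of laws of sums $a+\sum_{j=1}^n x_jY_j$, where $a,x_1,\ldots,x_n$ are fixed vectors and $Y_1,\ldots,Y_n$ are independent Poisson variables. We find the exact worst-case order of this approximation. With $n$ terms, the probabilities of all half-spaces can be matched to within $C_d\,n^{-1/2-1/(2d)}$, where $C_d$ depends only on $d$, and this order cannot be improved. No condition is placed on the L\'evy measure. On the line, the worst-case Kolmogorov error is thus of order $1/n$. For multivariate distribution functions it is $1/n$ up to logarithmic factors. As an application, every completely random measure without drift or fixed atoms has an approximation $\sum_{j=1}^n p_jY_j\delta_{\theta_j}$, with non-random $p_j$ and $\theta_j$, that reproduces the laws of the integrals of all functions in a given $d$-dimensional space of integrable functions at the half-space rate. The worst-case order is attained already among beta processes. The results concern the existence of the coefficients, not the cost of computing them.

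\vspace{9pt}\noindent\textsc{Key words:} Beta process, Completely random measures, Discrepancy, Infinite divisibility, Vague convergence.

\vspace{9pt}\noindent\textbf{MSC 2020} Primary 60E07, 60G57; Secondary 62F15, 11K38.
\end{abstract}

\section{Introduction}

This paper is concerned with random measures of the form
\begin{equation}\label{form}
\mu_n=\sum_{j=1}^n p_jY_j\delta_{\theta_j},
\end{equation}
where the sizes $p_j>0$ and the locations $\theta_j$ are non-random and $Y_1,\ldots,Y_n$ are independent Poisson variables. We ask how closely such a sum can imitate a completely random measure $\mu=\sum_{i}J_i\delta_{Z_i}$, where the pairs $(J_i,Z_i)$ form a Poisson process. The beta process (Hjort, 1990) and the gamma process, whose normalization is the Dirichlet process, are of this kind. We show that, for any $d$-dimensional space $\mathcal F$ of almost surely $\mu$-integrable functions, some sum (\ref{form}) satisfies
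\begin{equation}\label{headline}
\sup_{f\in\mathcal F}\ \sup_{x\in\R}\left|\Pr\left(\int f\,d\mu_n\le x\right)-\Pr\left(\int f\,d\mu\le x\right)\right|\le C_d\,n^{-\frac12-\frac1{2d}} .
\end{equation}
The constant depends neither on $\mu$ nor on $\mathcal F$, and no bound of smaller order has this property.

The question is suggested by Al-Labadi (2016), who constructs a finite sum that converges vaguely to the nonhomogeneous beta process and compares it with five other algorithms in one simulated example. Two of these, due to Damien, Laud and Smith (1995) and Lee (2007), return sums like (\ref{form}), with coefficients drawn afresh for each path. Neither a convergence theorem nor an example tells a user how many terms another prior will need. Inequality (\ref{headline}) gives a number that is enough for every such prior, with the coefficients chosen only once.

Behind (\ref{headline}) is a sharp version of the classical theorem that finite convolutions of Poisson-type laws are dense among the infinitely divisible laws (Gnedenko and Kolmogorov, 1954). Error bounds that depend on the target law are known for several related schemes. See Byczkowski, Nolan and Rajput (1993), Chi (2014) and Arras and Houdr\'e (2019) for infinitely divisible laws, and Campbell, Huggins, How and Broderick (2019), Lee, Miscouridou and Caron (2019) and Nguyen, Huggins, Masoero, Mackey and Broderick (2020) for random measures. Bounds that are free of the target are the subject of Kolmogorov's uniform limit theorems (Arak and Zaitsev, 1988), but there the number of different jump sizes is not the quantity to be minimized. For a \emph{finite} L\'evy measure, the half-space discrepancy theorem of Matou\v sek (1995) gives (\ref{headline}) with the right side multiplied by the total mass. That mass is infinite for the priors above, and our task is to remove it. We know of no published sharp bound that is uniform in the law, even for $d=1$.

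The proof rests on the fact that a L\'evy measure of large mass smooths the effect of most of its own jumps. Lemma \ref{structure} makes this precise using only Vapnik--Chervonenkis theory. Its conclusion is in the spirit of Arak's inverse theorems for concentration functions (Arak and Zaitsev, 1988). It uses dissociated sets, as in Chang (2002), and a link between VC dimension and almost periodicity, for which see Sisask (2021). Atoms are then removed by partial colouring and chaining, following Matou\v sek (1995).

Section 2 proves the approximation theorems for infinitely divisible laws. Section 3 applies them to nonparametric priors and to vague convergence. Section 4 gives the lower bounds, and Section 5 concludes. The results quoted from the literature are stated in Appendix A as (A1)--(A6).

\section{Approximating Infinitely Divisible Laws by Poisson Sums}

Products of measures on $\R^d$ are convolutions. We write $|\sigma|$ for the total variation norm of a signed measure, $|x|_2$ for the Euclidean norm, and $\Delta_x=\delta_x-\delta_0$. For a finite measure $\nu$, let $e(\nu)=e^{-|\nu|}\sum_{k\ge0}\nu^k/k!$. If $\nu=\sum_i\lambda_i\delta_{x_i}$, then $e(\nu)$ is the law of $X=\sum_ix_iY_i$ with independent $Y_i\sim\mathrm{Poisson}(\lambda_i)$, and for bounded $h$,
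\begin{equation}\label{mecke}
\lambda_iE\,h(X+x_i)=E\,[Y_ih(X)] .
\end{equation}

\begin{definition}
$\cP_n$ is the set of laws $\delta_ae(\nu)$, where $a\in\R^d$ and $\nu$ is a finite measure supported on at most $n$ points.
\end{definition}

\begin{definition}\label{adm}
Let $\cS=\{S_t\}$ be a translation invariant class of convex subsets of $\R^d$, where $t$ runs over a Borel subset of a Euclidean space and $\{(x,t):x\in S_t\}$ is Borel. We call $\cS$ admissible, with parameters $v,K,w\ge1$, if the following hold.
\begin{enumerate}
\item[(i)] For every discrete probability measure $P$ and $0<\epsilon\le1$, there are at most $K\epsilon^{-v}$ members of $\cS$ such that every $S\in\cS$ satisfies $P(S\triangle S')\le\epsilon$ for one of these members $S'$.
\item[(ii)] Let $S$ be a random member of $\cS$ with a discrete law, and let $0<\epsilon\le1/2$. If each pair among $m$ points is separated by $S$ with probability greater than $\epsilon$, then $m\le\epsilon^{-w}$. Here $S$ separates two points if it contains exactly one of them.
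\end{enumerate}
\end{definition}

By (A2), condition (i) implies (ii) for some $w$ depending only on $v$ and $K$. Closed half-spaces are admissible with $v=d$, and so are the orthants $\{x:x\le t\}$, $t\in\R^d$. This follows from (A1) when $d\ge2$. When $d=1$, it holds because a chain of sets satisfies (i) with $v=1$ and $K=2$. By (A1), balls, ellipsoids and polyhedra with a bounded number of faces are admissible too.

Throughout this section $\cS$ is admissible, and
$$\|\sigma\|=\sup_{S\in\cS}|\sigma(S)|,\qquad \beta=\frac12+\frac1{2v},\qquad M=2dKw .$$
The letter $\kappa$ denotes a sufficiently large constant that depends only on $v$ and may change from one occurrence to the next. Translation invariance gives $\|\sigma\sigma'\|\le\|\sigma\|\,|\sigma'|$ and $\|\delta_x\sigma\|=\|\sigma\|$.

\begin{lemma}\label{duhamel}
Let $\alpha,\alpha'$ be finite measures of equal mass. For every probability measure $Q$ we have $\|(e(\alpha)-e(\alpha'))Q\|\le\|(\alpha-\alpha')Q\|$. In particular, if $\nu\ge\rho\ge0$ are finite measures, then
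$$\|e(\nu+\alpha)-e(\nu+\alpha')\|\le\|(\alpha-\alpha')e(\rho)\| .$$
\end{lemma}

\begin{proof}
Use $e(\alpha)-e(\alpha')=\int_0^1(\alpha-\alpha')\,e(t\alpha+(1-t)\alpha')\,dt$ and $e(\nu)=e(\rho)e(\nu-\rho)$.
\end{proof}

We must therefore understand the functions $x\mapsto(\delta_xe(\rho))(S)$ on the atoms of $\rho$. The next lemma shows that, when the mass is $\tau$, taking a difference along a typical atom gains a factor of about $\tau^{-1/2}$.

\begin{lemma}\label{onestep}
Let $\nu$ have finite support, with $|\nu|\le\tau$ and $\tau\ge2$. Let $\Sigma$ be a finite family of discrete signed measures with $|\sigma|\le B$ and $\|\sigma\|\le b$, where $0<b\le B$. Put $a(x)=\max_{\sigma\in\Sigma}\|\Delta_x\sigma e(\nu)\|$. Then
$$\int a\,d\nu\le 2b+2b\sqrt{w\tau\log(B\tau/b)} .$$
\end{lemma}

\begin{proof}
Write $\nu=\sum_i\lambda_i\delta_{x_i}$. For each $i$ choose any $\sigma_i\in\Sigma$, any $S_i\in\cS$ and any sign, and set $h_i(z)=\pm\sigma_i(S_i-z)$, so that $|h_i|\le b$. Let $(Y_i')$ be an independent copy of $(Y_i)$. By (\ref{mecke}) and Jensen's inequality,
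$$\sum_i\pm\lambda_i(\Delta_{x_i}\sigma_ie(\nu))(S_i)=E\sum_i(Y_i-\lambda_i)h_i(X)\le E\sup_z\sum_i(Y_i-Y_i')h_i(z).$$
It suffices to bound the right side. Condition on the numbers $L_i=Y_i+Y_i'$, and assume that $L=\sum_iL_i>0$. Then $Y_i-Y_i'$ is a sum of $L_i$ independent random signs.

Consider the random set $S_i-y$, where $i$ is chosen with probability $L_i/L$ and $y$ is drawn from the normalized variation of $\sigma_i$ (take $y=0$ if $\sigma_i=0$). If this set separates $z$ and $z'$ with probability at most $\epsilon$, then
$$\sum_iL_i|h_i(z)-h_i(z')|\le LB\epsilon .$$
Take $\epsilon=b/(B\tau)$ and a maximal set of points that are pairwise separated with probability greater than $\epsilon$. It has at most $\epsilon^{-w}$ elements, and restricting $z$ to it lowers the supremum by at most $Lb/\tau$. By the maximal inequality for finitely many sub-Gaussian variables, the restricted maximum has conditional expectation at most $b\sqrt{2Lw\log(1/\epsilon)}$. Finally, $EL\le2\tau$.
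\end{proof}

\begin{lemma}\label{structure}
Let $\tau\ge M^\kappa$, let $q$ be an integer with $1\le q\le\tau^{1/100}$, and let $\nu$ have finite support and $|\nu|\le\tau$. Put $Q=e(\nu)$ and $g_S(x)=(\delta_xQ)(S)$. There are a set $G$ of atoms of $\nu$ and a linear space $W$ of functions on $G$, containing the constants, such that
$$\nu(G^c)\le\tau^{4/5},\qquad \dim W\le(5wq\log_2\tau)^q,$$
and every $g_S$, $S\in\cS$, is within $2\tau^{-q/8}$ of a member of $W$, uniformly on $G$.
\end{lemma}

\begin{proof}
\emph{Step 1: differences of order $q$ are small.} Let $Q_0=e(\nu/q)$. We construct sets of atoms $G_0\supset G_1\supset\cdots\supset G_q$ such that all members of
$$\Sigma_j=\{\Delta_{y_1}\cdots\Delta_{y_j}Q_0^j:\ y_1,\ldots,y_j\in G_j\}$$
satisfy $\|\sigma\|\le\tau^{-j/4}$. Let $G_0$ be the support of $\nu$, and note that $\Sigma_0=\{\delta_0\}$. Given $G_j$ with $j<q$, apply Lemma \ref{onestep} to $\nu/q$ and $\Sigma_j$, with $B=2^j$ and $b=\tau^{-j/4}$. Since $\log(B\tau/b)\le q\log\tau$, we obtain $\int a\,d\nu\le4qb\sqrt{wq\tau\log\tau}$. Put $G_{j+1}=\{x\in G_j:a(x)\le b\tau^{-1/4}\}$. By Markov's inequality, $G=G_q$ satisfies
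$$\nu(G^c)\le4q^{5/2}\tau^{3/4}\sqrt{w\log\tau}\le\tau^{4/5}.$$
As $\Delta_{-y}=-\delta_{-y}\Delta_y$, we have
\begin{equation}\label{diffs}
\|\Delta_{y_1}\cdots\Delta_{y_q}Q\|\le\tau^{-q/4}\qquad\text{for } y_1,\ldots,y_q\in G\cup(-G).
\end{equation}

\emph{Step 2: a Taylor formula.} Put
$$r=\lceil wq\log_2\tau\rceil,\qquad R=(2r+1)^q,\qquad \eta=\tau^{-q/8},\qquad\zeta=R\tau^{-q/4}.$$
Then $2r+1\le5wq\log_2\tau\le\tau^{1/32}$, and so $R\zeta\le\eta\tau^{-q/16}\le\eta/8$. Let $y_1,\ldots,y_s\in G\cup(-G)$ with $s\le r$, and write $\Delta_I=\prod_{j\in I}\Delta_{y_j}$ for $I\subset\{1,\ldots,s\}$. Expand $\prod_j(\delta_0+\Delta_{y_j})$, and group the subsets with at least $q$ elements according to their $q$ smallest elements. This gives
$$\delta_{y_1+\cdots+y_s}=\sum_{\#I<q}\Delta_I+\sum_{\#I=q}\Delta_I\prod_{j>\max I}\delta_{y_j}.$$
Hence, by (\ref{diffs}),
\begin{equation}\label{taylor}
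\Big\|\delta_{y_1+\cdots+y_s}Q-\sum_{\#I<q}\Delta_IQ\Big\|\le\zeta .
\end{equation}

\emph{Step 3: there are few independent directions.} Call a sequence $z_1,\ldots,z_s$ in $G$ \emph{free} if $\|\Delta_zQ\|>\eta$ whenever $z=\sum_j\varepsilon_jz_j$ with $\varepsilon_j\in\{-1,0,1\}$ not all zero. We claim that no free sequence has length $r$.

Suppose that $z_1,\ldots,z_r$ is free. For $T\subset\{1,\ldots,r\}$ put $z_T=\sum_{j\in T}z_j$ and
$$\pi_S(T)=\sum_{I\subset T,\ \#I<q}\Big(Q\prod_{j\in I}\Delta_{z_j}\Big)(S).$$
By (\ref{taylor}), $|g_S(z_T)-\pi_S(T)|\le\zeta$. The functions $\pi_S$ form a bounded set whose span has dimension $R'\le R$. Choose $S_1,\ldots,S_{R'}$ so that the absolute determinant of $\pi_{S_1},\ldots,\pi_{S_{R'}}$ in this span is at least half of its supremum. By Cramer's rule, every $\pi_S$ is a combination of the $\pi_{S_l}$ with coefficients in $[-2,2]$.

If $T\ne T'$, freeness gives an $S$ with $|g_S(z_T)-g_S(z_{T'})|>\eta$. Therefore $\sum_l|\pi_{S_l}(T)-\pi_{S_l}(T')|>\eta/2-\zeta$, and
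$$\sum_{l=1}^{R'}|g_{S_l}(z_T)-g_{S_l}(z_{T'})|>\eta/2-\zeta-2R\zeta\ge\eta/8 .$$
Let $l$ be uniform on $\{1,\ldots,R'\}$ and let $X\sim Q$ be independent of $l$. The random set $S_l-X$ separates $z_T$ and $z_{T'}$ with probability greater than $\eta/(8R)\ge\tau^{-q/2}$. Condition (ii) gives $2^r\le\tau^{wq/2}$, contrary to the definition of $r$.

\emph{Step 4: the space $W$.} Take a free sequence $z_1,\ldots,z_s$ of greatest length, so that $0\le s<r$. For $x\in G$, the sequence $z_1,\ldots,z_s,x$ is not free, and the offending combination must involve $x$. Thus $\|\delta_xQ-\delta_zQ\|\le\eta$ for some $z=\sum_j\varepsilon_jz_j$ with $\varepsilon_j\in\{-1,0,1\}$. By (\ref{taylor}), $\delta_xQ$ is within $\eta+\zeta\le2\eta$ of a linear combination of the measures
$$\Delta_{y_1}\cdots\Delta_{y_l}Q,\qquad 0\le l<q,\quad y_1,\ldots,y_l\in\{\pm z_1,\ldots,\pm z_s\}.$$
This list has at most $R$ entries. The coefficients depend only on $x$, and the entry with $l=0$ has coefficient $1$. Let $W$ be the span of these coefficient functions.
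\end{proof}

Lemma \ref{structure} alone would leave logarithmic factors in the final bound. They are removed by the next lemma, which says that smoothing also contracts very small distances between sets.

\begin{lemma}\label{fine}
In Lemma \ref{structure}, take $q=\lceil144v\rceil$ and $\tau\ge M^\kappa$. There is a set $G'\subset G$ with $\nu((G')^c)\le2\tau^{4/5}$ such that, whenever $0<\epsilon\le\tau^{-16}$ and $S,S'\in\cS$ satisfy $Q(S\triangle S')\le\epsilon$,
$$\int_{G'}(g_S-g_{S'})^2\,d\nu\le8\epsilon\tau^{-3}.$$
\end{lemma}

\begin{proof}
Let $(\phi_l)$ be an orthonormal basis of $W$ in $L^2(\nu|_G)$, and put $G'=\{x\in G:\sum_l\phi_l(x)^2\le1\}$. Then $\nu(G\setminus G')\le\dim W\le\tau^{4/5}$, and every $\phi\in W$ is bounded on $G'$ by its $L^2(\nu|_G)$ norm.

Let $h=1_S-1_{S'}$ and $g(x)=g_S(x)-g_{S'}(x)=Eh(X+x)$. The variables $(Y_i-\lambda_i)/\sqrt{\lambda_i}$ are orthonormal. By (\ref{mecke}), their inner products with $h(X)$ are $\sqrt{\lambda_i}\,(g(x_i)-g(0))$. Bessel's inequality gives $\int(g-g(0))^2d\nu\le\epsilon$. Since $|g(0)|\le\epsilon$, the $L^2(\nu)$ norm of $g$ is at most $2\sqrt\epsilon$. On $G$, the function $g$ is within $4\tau^{-18}$ of a member of $W$. Hence, on $G'$,
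$$|g|\le\big(2\sqrt\epsilon+4\tau^{-18}\sqrt\tau\big)+4\tau^{-18}\le s,\qquad\text{where } s=\tau^{-3}.$$

Put $Z=\sum_{x_i\in G'}|g(x_i)|Y_i$ and $\mathcal E=\{X\in S\triangle S'\}$. By (\ref{mecke}),
$$\int_{G'}g^2\,d\nu=E\Big[h(X)\sum_{x_i\in G'}g(x_i)Y_i\Big]\le E[Z1_{\mathcal E}].$$
The Cauchy--Schwarz inequality gives $EZ\le2\sqrt{\epsilon\tau}\le s\epsilon^{1/4}$. Define $t$ by $e^{ts}=\epsilon^{-1/4}$. By convexity,
$$\log Ee^{tZ}=\int_{G'}(e^{t|g|}-1)\,d\nu\le s^{-1}e^{ts}EZ\le1 .$$
Apply Jensen's inequality conditionally on $\mathcal E$. Since $p\log(e/p)$ increases on $[0,1]$,
$$E[Z1_{\mathcal E}]\le\frac{\Pr(\mathcal E)}t\log\frac e{\Pr(\mathcal E)}\le4s\epsilon\,\frac{\log(e/\epsilon)}{\log(1/\epsilon)}\le8s\epsilon .$$
\end{proof}

We use partial colouring in the following standard form.

\begin{lemma}\label{colour}
Let $J$ be a finite set, $U$ a subspace of $\R^J$, and $(T_k)$ a finite family of subsets of $\R^J$. Suppose that, for all $k$ and all integers $j\ge0$, some subset $T_{k,j}\subset T_k$ of at most $m_k4^{vj}$ points comes within Euclidean distance $r_k2^{-j}$ of every point of $T_k$. If $\dim U+2\sum_km_k\le\#J/16$, then there is a vector $\chi\in[-1,1]^J$ that is orthogonal to $U$, has at least $\#J/4$ coordinates equal to $-1$, and satisfies
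$$\sup_{t\in T_k}|\langle\chi,t\rangle|\le\kappa r_k\qquad\text{for all }k .$$
\end{lemma}

\begin{proof}
Apply (A3). Give threshold $0$ to a basis of $U$ and to the points of each $T_{k,0}$. For $j\ge1$ and $t\in T_{k,j}$, choose $t'\in T_{k,j-1}$ with $|t-t'|_2\le r_k2^{1-j}$, and give $t-t'$ the threshold $\gamma_j=4\sqrt{j\log(2\cdot4^v)}$. The sum in (A3) is at most $\dim U+\sum_km_k(1+\sum_{j\ge1}2^{-j})$. The resulting $\chi$ satisfies $|\langle\chi,t\rangle|\le r_k\sum_{j\ge1}\gamma_j2^{1-j}$ on $\bigcup_jT_{k,j}$, which is dense in $T_k$. Replace $\chi$ by $-\chi$ if necessary.
\end{proof}

The next two lemmas reduce the number of atoms. The first deals with weights of at most polynomial size and the second with larger weights.

\begin{lemma}\label{light}
Let $\nu=\sum_{i=1}^N\lambda_i\delta_{x_i}$, with distinct $x_i$, $N\ge M^\kappa$ and $0<\lambda_i\le N^5$. There is a measure $\nu'$, supported on at most $7N/8$ of the $x_i$, with $\|e(\nu)-e(\nu')\|\le M^\kappa N^{-\beta}$.
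\end{lemma}

\begin{proof}
Let $\tau_k=2^k\tau_0$ for $k\ge0$. Here $\tau_0=M^\kappa$ is so large that Lemma \ref{fine} applies, $\tau_0\ge K^2$ and $\sum_k\tau_k^{-1/5}\le1/400$. Cut each weight into a bottom layer $\ell_{i*}=\min(\lambda_i,\tau_0/N)$ and the layers
$$\ell_{ik}=\min(\lambda_i,2\tau_k/N)-\min(\lambda_i,\tau_k/N)\in[0,\tau_k/N],\qquad k\ge0 .$$
Only layers with $\tau_k<N^6$ occur, and $\ell_{ik}=0$ unless $i$ belongs to $I_k=\{i:\lambda_i>\tau_k/N\}$. The layers below layer $k$ add up to a measure that dominates
$$\rho_k=\frac{\tau_k}N\sum_{i\in I_k}\delta_{x_i}.$$
Apply Lemmas \ref{structure} and \ref{fine} to $\rho_k$, with $\tau=\tau_k$ and $q=\lceil144v\rceil$, and denote the resulting objects by $g_{k,S}$, $W_k$ and $G'_k$. At most $2N\tau_k^{-1/5}$ indices $i\in I_k$ have $x_i\notin G_k'$. Let $J$ be the set of indices that are not exceptional in this way for any $k$. Then $\#J\ge N/2$.

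Let $U\subset\R^J$ be spanned by $(\ell_{i*})_{i\in J}$ and by all vectors $(\ell_{ik}\phi(x_i))_{i\in J}$ with $\phi\in W_k$, the entries with $i\notin I_k$ being zero. Since $N\ge M^\kappa$,
$$\dim U\le1+(6\log_2N)(30wq\log_2N)^q\le N/100 .$$
For $\chi\in[-1,1]^J$ orthogonal to $U$, extended by zero outside $J$, put $\nu'=\sum_i(1+\chi_i)\lambda_i\delta_{x_i}$. Pass from $\nu$ to $\nu'$ one layer at a time, \emph{from the top down}. Each layer keeps its mass, because $W_k$ contains the constants. When layer $k$ is changed, the layers below it are still intact. Lemma \ref{duhamel} therefore gives
\begin{equation}\label{layers}
\|e(\nu)-e(\nu')\|\le\sup_{t\in T_*}|\langle\chi,t\rangle|+\sum_k\sup_{t\in T_k}|\langle\chi,t\rangle|,
\end{equation}
where
$$T_*=\{(\ell_{i*}1_S(x_i))_{i\in J}:S\in\cS\},\qquad T_k=\{(\ell_{ik}g_{k,S}(x_i))_{i\in J}:S\in\cS\}.$$

\emph{High layers: $\tau_k>N^{1/(17v)}$.} By Lemma \ref{structure} and orthogonality to $U$, the $k$th term of (\ref{layers}) is at most $2\tau_k^{1-q/8}\le2\tau_k^{-17v}$. These terms add up to at most $4/N$.

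\emph{Low layers: $\tau_k\le N^{1/(17v)}$.} Put $m_k=N\tau_k^{-1/5}$ and $\epsilon_k=(K/m_k)^{1/v}$. Then $\epsilon_k^v\le K\tau_k^{1/5-17v}\le\tau_k^{-16v}$. Use Definition \ref{adm}(i) with $P=e(\rho_k)$ and $\epsilon=\epsilon_k4^{-j}$. It provides at most $m_k4^{vj}$ sets. If $P(S\triangle S')\le\epsilon$, then by Lemma \ref{fine} the squared distance between the corresponding points of $T_k$ is at most
$$\frac{\tau_k}N\int_{G_k'}(g_{k,S}-g_{k,S'})^2\,d\rho_k\le\frac{8\epsilon}{N\tau_k^2}.$$
So $T_k$ satisfies the hypothesis of Lemma \ref{colour} with
$$r_k=\tau_k^{-1}\sqrt{8\epsilon_k/N}\le\sqrt{8K}\,N^{-\beta}\tau_k^{-1/2}.$$

\emph{The bottom layer.} Use Definition \ref{adm}(i) with $P$ uniform on $x_1,\ldots,x_N$. In the same way, $T_*$ satisfies the hypothesis of Lemma \ref{colour} with $m_*=N/400$ and $r_*=\tau_0(400K)^{1/(2v)}N^{-\beta}$.

For the bottom layer and the low layers together,
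$$\dim U+2m_*+2\sum_km_k\le N/50\le\#J/16 .$$
Take $\chi$ from Lemma \ref{colour}. Then at least $N/8$ atoms disappear, and the right side of (\ref{layers}) is at most $4/N+\kappa r_*+\kappa\sum_kr_k\le M^\kappa N^{-\beta}$, since $\beta\le1$.
\end{proof}

\begin{lemma}\label{heavy}
Let $\nu$ consist of at most $N$ atoms, each of weight at least $N^4$. There is a measure $\nu'$, supported on at most $(d+2)^2$ of these atoms, with $\|e(\nu)-e(\nu')\|\le Cd^{3/2}/N$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We prove the bound with the norm taken over all convex Borel sets. We may then assume that the atoms span $\R^d$, and we may change coordinates linearly. Choose $d$ atoms for which the vectors $\sqrt{\lambda_i}\,x_i$ have the largest absolute determinant, and make these vectors the standard basis. By Cramer's rule, $|x_i|_2\le\sqrt{d/\lambda_i}\le\sqrt d\,N^{-2}$ for all $i$.

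Write $\nu=\nu_0+\alpha$, where $\nu_0$ consists of the chosen atoms. By Carath\'eodory's theorem, some measure $\alpha'$ on at most $1+d+d(d+1)/2$ atoms of $\alpha$ has the same moments of orders $0$, $1$ and $2$ as $\alpha$. For both measures the integral of $|x|_2^2$ is at most $dN$, and so the integral of $|x|_2^3$ is at most $d^{3/2}/N$.

Let $\Gamma$ be the normal law with the mean of $e(\nu_0)$ and identity covariance. A line meets a convex set in an interval. The Berry--Esseen theorem, applied to one coordinate at a time, thus gives $\|e(\nu_0)-\Gamma\|\le CdN^{-2}$. The third derivative of $x\mapsto\Gamma(S-x)$ in any unit direction is bounded by an absolute constant, so Taylor's formula gives $\|(\alpha-\alpha')\Gamma\|\le Cd^{3/2}/N$. For $\nu'=\nu_0+\alpha'$, Lemma \ref{duhamel} yields
$$\|e(\nu)-e(\nu')\|\le2\|e(\nu_0)-\Gamma\|+\|(\alpha-\alpha')\Gamma\|,$$
which completes the proof.
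\end{proof}

It remains to reach an arbitrary law from finitely many atoms. No rate is needed here. We say that $F$ is \emph{generated by} a measurable map $\Phi:\mathbb X\to\R^d$ if $F$ is the law of an almost surely absolutely convergent series $\sum_i\Phi(\xi_i)$, where $(\xi_i)$ is a Poisson process on $\mathbb X$.

\begin{lemma}\label{dense}
For every infinitely divisible law $F$ on $\R^d$ and every $\eta>0$, there are $a\in\R^d$ and a finitely supported $\nu$ with $\|F-\delta_ae(\nu)\|\le\eta$. If $F$ is generated by $\Phi$, we may take $a=0$ and the atoms of $\nu$ in $\Phi(\mathbb X)$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the L\'evy measure of $F$. The vectors $u$ that annihilate the Gaussian covariance of $F$ and satisfy $\Lambda\{x:\langle u,x\rangle\ne0\}<\infty$ form a subspace. Let $V$ be its orthogonal complement. Then $\Lambda(V^c)<\infty$ and $F=\delta_a\,e(\Lambda|_{V^c})F_0$, where $F_0$ is infinitely divisible on $V$. If $V=\{0\}$, then $F_0=\delta_0$. Otherwise, by (A5), no convolution root of $F_0$ charges an affine hyperplane of $V$.

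In the latter case we claim that $F_0(\partial S)=0$ for every convex $S\subset V$, the boundary being taken in $V$. (For related arguments see Fox, Kwan and Spink, 2023.) Let $m=\dim V+1$, and let $X_j^0,X_j^1$, $1\le j\le m$, be independent with law $F_0^{1/m}$. By $m$ applications of the Cauchy--Schwarz inequality, the $2^m$ sums $\sum_jX_j^{\varepsilon_j}$, $\varepsilon\in\{0,1\}^m$, all lie in $\partial S$ with probability at least $F_0(\partial S)^{2^m}$. Almost surely, any $m-1$ of the differences $D_j=X_j^1-X_j^0$ are linearly independent, so $\sum_jc_jD_j=0$ for some $c_j$ that are all nonzero. After interchanging $X_j^0$ and $X_j^1$ where necessary, all $c_j$ are positive. Then $z=\sum_jX_j^0$ is interior to the simplex with vertices $z+D_j$. These $m+1$ points cannot all lie on the boundary of a convex set, and the claim follows.

The law $F_0$ is a weak limit of compound Poisson laws on $V$, and by (A4) the convergence is uniform over convex Borel sets. Hence $\|F-\delta_ae(\nu_1)\|\le\eta/2$ for some finite measure $\nu_1$. Let $\nu$ be $|\nu_1|$ times the empirical measure of a large sample from $\nu_1/|\nu_1|$ (or $\nu=0$ if $\nu_1=0$). By (A2) we can arrange that $\|\nu-\nu_1\|\le\eta/2$, and Lemma \ref{duhamel} gives the first assertion.

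If $F$ is generated by $\Phi$, take $a=0$ and approximate $F_0$ by dropping the terms of small norm. Then $\nu_1$ is the image under $\Phi$ of a finite measure on $\mathbb X$, and the sample can be drawn in $\mathbb X$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\cS$ be admissible with parameters $v,K,w$. For every infinitely divisible law $F$ on $\R^d$ and every $n\ge1$, there is a law $F_n=\delta_ae(\nu)\in\cP_n$ with
$$\sup_{S\in\cS}|F(S)-F_n(S)|\le(2dKw)^{\kappa}\,n^{-\frac12-\frac1{2v}},$$
where $\kappa$ depends only on $v$. If $F$ is generated by $\Phi$, we may take $a=0$ and the atoms of $\nu$ in $\Phi(\mathbb X)$. In particular, the error over half-spaces is at most $C_d\,n^{-1/2-1/(2d)}$.
\end{theorem}

\begin{proof}
For $n<M^\kappa$ the bound is trivial after enlarging $\kappa$. Otherwise, start from Lemma \ref{dense} with $\eta=1/n$, and suppose that the current measure has $N>n$ atoms. If at least $N/2$ of them have weight at least $N^4$, apply Lemma \ref{heavy} to these. If not, there are $N'\ge N/2$ atoms of weight less than $N^4\le(N')^5$, and we apply Lemma \ref{light} to those. The other atoms are left unchanged, which cannot increase the error.

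In either case at most $15N/16$ atoms remain, no new atom appears, and the error is at most $M^\kappa N^{-\beta}$. Repeat until at most $n$ atoms remain. The successive values of $N$ exceed $n$ and decrease geometrically, so the errors add up to at most $M^\kappa n^{-\beta}$.
\end{proof}

Some classes have a smaller discrepancy than their exponent $v$ suggests. The next theorem transfers any such bound to infinitely divisible laws. Put
$$a_m(\cS)=\sup_P\inf_{P'}\|P-P'\|,$$
where $P$ runs over finitely supported probability measures and $P'$ over probability measures on at most $m$ points. We have not tried to optimize the power of the logarithm.

\begin{theorem}\label{transfer}
Let $\cS$ be admissible. For every infinitely divisible law $F$ on $\R^d$ and every $n\ge3$, there is an $F_n\in\cP_n$ with
$$\|F-F_n\|\le(\log n)^{200}a_{\lfloor n/2\rfloor}(\cS)+Cn^{-2},$$
where $C$ depends only on $d,v,K,w$. In particular, the distribution function of $F$ can be matched uniformly to within $C_d(\log n)^{d+200}/n$.
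\end{theorem}

\begin{proof}
We may assume that $n$ is large. By Theorem \ref{main}, at a cost of $Cn^{-2}$ we may take $F=\delta_ae(\nu)$, where $\nu$ has at most $N=n^4$ atoms. Apply Lemma \ref{heavy} to the atoms of weight at least $N^4$ and set the result aside. The remaining measure, still called $\nu$, has mass $\tau\le n^{20}$. Put $q=\lfloor\log n/(6\log\log n)\rfloor$.

If $\tau>(\log n)^{200}$, apply Lemma \ref{structure} to $\nu/2$. Then $\dim W\le(\log n)^{3q}\le\sqrt n$, and the restriction $\alpha$ of $\nu/2$ to $G$ has mass at least $\tau/4$. By Carath\'eodory's theorem, some measure $\alpha'$ on at most $\sqrt n$ points of $G$ gives the same integrals as $\alpha$ to all members of $W$. Since $\nu-\alpha\ge\nu/2$, Lemma \ref{duhamel} shows that replacing $\alpha$ by $\alpha'$ costs at most $2\tau^{1-q/8}\le n^{-3}$. Set $\alpha'$ aside and repeat with $\nu-\alpha$.

After $O(\log n)$ rounds, fewer than $n/2$ atoms have been set aside and the remaining mass is at most $(\log n)^{200}$. Replace the remaining measure by one with the same mass and at most $\lfloor n/2\rfloor$ atoms, and use Lemma \ref{duhamel} with $\rho=0$. The last assertion follows from (A6).
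\end{proof}

\section{Applications to Bayesian Nonparametric Priors}

In this section $\mu=\sum_iJ_i\delta_{Z_i}$, where $(J_i,Z_i)$ is a Poisson process on $(0,\infty)\times\Theta$ with an arbitrary intensity. Thus $\mu$ may be any completely random measure without drift or fixed atoms, homogeneous or not. A function $f$ is called integrable if $\int|f|\,d\mu<\infty$ almost surely. We write $\mu f=\int f\,d\mu$, and $d_K$ denotes the Kolmogorov distance between the laws of two random variables.

\begin{theorem}\label{crm}
Let $\mathcal F$ be the span of $d$ integrable functions, and let $n\ge1$.
\begin{enumerate}
\item[(a)] There is a random measure $\mu_n$ of the form (\ref{form}) with
$$\sup_{f\in\mathcal F}d_K(\mu_nf,\mu f)\le C_d\,n^{-\frac12-\frac1{2d}} .$$
\item[(b)] If $0<\mu(\Theta)<\infty$ almost surely, there is a $\mu_n$ of the form (\ref{form}) with
$$\sup_{f\in\mathcal F}d_K\left(\frac{\mu_nf}{\mu_n(\Theta)},\frac{\mu f}{\mu(\Theta)}\right)\le2C_{d+1}\,n^{-\frac12-\frac1{2d+2}},$$
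where $0/0$ is read as $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The law of $(\mu f_1,\ldots,\mu f_d)$ is generated by $\Phi(s,z)=s(f_1(z),\ldots,f_d(z))$. Theorem \ref{main}, applied to half-spaces, gives atoms $\Phi(p_j,\theta_j)$ with weights $\lambda_j$. Take $Y_j\sim\mathrm{Poisson}(\lambda_j)$ in (\ref{form}).

(b) Apply (a) to the span of $\mathcal F$ and the constant $1$, and call the bound $\epsilon$. Then $\Pr(\mu_n(\Theta)=0)\le\epsilon$. Outside this event, $\mu_nf/\mu_n(\Theta)\le x$ if and only if $\mu_n(f-x)\le0$, and the same equivalence holds for $\mu$.
\end{proof}

For example, let $A\sim BP(c(\cdot),A_0(\cdot))$ on $[0,t_0]$, with $A_0$ continuous and $A_0(t_0)<\infty$. The intensity is $c(z)s^{-1}(1-s)^{c(z)-1}ds\,dA_0(z)$ for $0<s<1$. For a given $t$, part (a) provides $n$ Poisson variables whose weighted sum is within Kolmogorov distance $C/n$ of $A(t)$. The constant $C$ is the same for all $c(\cdot)$, $A_0(\cdot)$ and $t$. Part (b) applies to the means of a Dirichlet process, uniformly in the concentration parameter and the base measure. Since $\Phi$ is arbitrary in Theorem \ref{main}, vector-valued jumps are also covered, such as those of the beta-Dirichlet process (Kim, James and Weissbach, 2012).

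The constant in Theorem \ref{main} is polynomial in $d$, $K$ and $w$. This allows an infinite sequence of test functions, combined in a weighted series as in the usual metrics for the vague topology.

\begin{corollary}\label{vague}
There is an absolute constant $C$ with the following property. For every $\mu$, every sequence $f_1,f_2,\ldots$ of integrable functions and every $n\ge3$, some $\mu_n$ of the form (\ref{form}) satisfies
$$\sum_{k=1}^\infty2^{-k}d_K(\mu_nf_k,\mu f_k)\le\frac{C(\log n)^C}n .$$
\end{corollary}

\begin{proof}
Let $d=\lceil\log_2n\rceil$, and let $\cS$ consist of the sets $\{x\in\R^d:x_k\le t\}$ with $1\le k\le d$ and $t\in\R$. This is a union of $d$ chains, so (i) holds with $v=1$ and $K=2d$. For (ii), send a point $z$ to the vector in $[0,1]^d$ whose $k$th entry is the probability that $S$ belongs to the $k$th chain and contains $z$. The probability of separating two points is the $\ell_1$ distance between their images. Dividing $[0,1]^d$ into cubes of side at most $\epsilon/d$ gives $m\le(2d/\epsilon)^d\le\epsilon^{-2d^2}$. Thus $w=2d^2$ is allowed.

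By Theorem \ref{main}, the first $d$ distances can be made at most $(8d^4)^\kappa/n$ simultaneously, with $\kappa$ absolute. The remaining terms of the series add up to at most $1/n$.
\end{proof}

Suppose that $\Theta=\R$ and that $\mu$ is locally finite. Choose $(f_k)$ in the space $C_K^+(\R)$ of nonnegative continuous functions of compact support so that, for each $f\in C_K^+(\R)$, there is a member $g$ of the sequence such that, for every $\epsilon>0$, $|f-f_k|\le\epsilon g$ for some $k$. Corollary \ref{vague} then gives $\mu_nf\to\mu f$ in distribution for all $f\in C_K^+(\R)$. This is convergence in distribution for the vague topology (Kallenberg, 2017, Chapter 4), now with a rate that does not depend on the prior.

\section{Optimality: Comparison with All Other Poisson Sums}

We now show that no choice of coefficients improves the half-space order in Theorem \ref{main}. In this section $\|\cdot\|$ is the supremum over closed half-spaces. The second half of the next proof is a Fourier version of the lower bound of Alexander (1990).

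\begin{theorem}\label{lower}
Let $H$ be the uniform law on $[0,1]^d$ and let $F=e(H/10)$. There is a constant $b_d>0$ such that $\|F-F'\|\ge b_d\,n^{-1/2-1/(2d)}$ for all $n\ge1$ and all $F'\in\cP_n$.
\end{theorem}

\begin{proof}
Let $F'=\delta_ae(\nu)$ with $\nu\{0\}=0$, and put $\epsilon=\|F-F'\|$. We may assume that $\epsilon\le0.002$. Choose a hyperplane through $0$ that contains no nonzero atom of $F'$. Its $F$-measure is at least $e^{-1/10}>0.904$, so $F'\{0\}\ge0.904-2\epsilon\ge0.9$. The characteristic function of $F'$ then has modulus at least $0.8$, that is,
$$\int(1-\cos\langle\xi,x\rangle)\,\nu(dx)\le\log1.25\qquad\text{for all }\xi .$$
Averaging over $\xi$ in large cubes gives $|\nu|\le\log1.25$. Hence $F'\{a\}\ge0.8$, which forces $a=0$.

Both $|F-\delta_0|$ and $|F'-\delta_0|$ are at most $0.2$. The series $\sum_{k\ge1}(-1)^{k-1}(F'-\delta_0)^k/k$ therefore converges, and Fourier transforms show that its sum is $\nu-|\nu|\delta_0$. The same applies to $F$. Subtracting the two series, we find that
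$$D_0=(H-\delta_0)/10-(\nu-|\nu|\delta_0)$$
satisfies $\|D_0\|\le\epsilon\sum_{k\ge1}0.2^{k-1}\le2\epsilon$. In particular, $\nu$ has mass at most $4d\epsilon$ outside the cube. Move that mass to the origin. We obtain a signed measure $D$ on the cube, of total mass zero, with $\|D\|\le(2+4d)\epsilon$, such that $D-H/10$ is supported on at most $n+1$ points.

For a unit vector $u$, the function $t\mapsto D\{x:\langle u,x\rangle\le t\}$ is bounded by $\|D\|$ and vanishes for $|t|>\sqrt d$. Apply Plancherel's theorem to it and integrate over $u$. This gives
$$\int|\widehat D(\xi)|^2\,|\xi|_2^{-d-1}\,d\xi\le C_d\epsilon^2 .$$
Divide the cube into $m^d$ equal cubes, where $m=\lceil(2n+2)^{1/d}\rceil$. At least half of them have no atom of $D$ in their interior. Fix a smooth function $\psi\ge0$ with integral $1$ and compact support in $(0,1)^d$. Let $\phi$ be the sum of the translates of $\psi(m\,\cdot)$ to these cubes. Then $\int\phi\,dD\ge1/20$. For $k=0$ and $k=d+1$, disjointness of the supports gives $\int|\widehat\phi|^2|\xi|_2^{2k}d\xi\le C_dm^{2k}$. By the Cauchy--Schwarz inequality, $\int|\widehat\phi|^2|\xi|_2^{d+1}d\xi\le C_dm^{d+1}$. Parseval's identity and the Cauchy--Schwarz inequality now give $1/20\le C_d\,\epsilon\,m^{(d+1)/2}$, as required.
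\end{proof}

The case $d=1$, applied to the first coordinate, shows that the bound for distribution functions in Theorem \ref{transfer} is optimal up to its logarithmic factor. The next corollary shows that Theorem \ref{crm}(a) cannot be improved by restricting attention to beta processes.

\begin{corollary}\label{betalower}
For every $d$ there are continuous functions $f_1,\ldots,f_d$ on $[0,1]$, with span $\mathcal F$, and a constant $b_d'>0$ with the following property. For every $n$ there is a constant $c>0$ such that, for $A\sim BP(c,A_0)$ with $A_0(t)=t/10$, every $\mu_n$ of the form (\ref{form}) satisfies
$$\sup_{f\in\mathcal F}d_K\left(\mu_nf,\int f\,dA\right)\ge b_d'\,n^{-\frac12-\frac1{2d}} .$$
\end{corollary}

\begin{proof}
Let $\mathbf f=(f_1,\ldots,f_d)$ be a Peano curve that maps Lebesgue measure to $H$. The law $F_c$ of $\int\mathbf f\,dA$ has characteristic exponent
$$\frac1{10}\int_0^1\int_0^1\frac{e^{is\langle\xi,\mathbf f(z)\rangle}-1}s\,c(1-s)^{c-1}ds\,dz .$$
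Hence $F_c$ converges weakly to $F=e(H/10)$ as $c\to0$.

Fix $n$ and $\epsilon<1/d$. Suppose that, along a sequence $c\to0$, the laws of sums $\sum_{j\le n}x_jY_j$ with $x_j\in[0,\infty)^d$ and $Y_j\sim\mathrm{Poisson}(\lambda_j)$ are within $\epsilon$ of $F_c$. Then at most $d\epsilon$ of their mass escapes to infinity. Pass to a subsequence along which every $\lambda_j$, and every coordinate of every $x_j$ and $\lambda_jx_j$, converges in $[0,\infty]$.

A term with $\lambda_j\to\infty$ converges in probability to a constant, which must be finite. Among the other terms, consider those with $|x_j|_2\to\infty$. The limiting probability that one of them is nonzero is at most $d\epsilon$, and we delete them. What remains converges weakly to some $F'\in\cP_n$. Passing to the limit at the continuity points of each one-dimensional projection gives $\|F-F'\|\le(d+1)\epsilon$. By Theorem \ref{lower}, this is impossible for $\epsilon=b_d'n^{-1/2-1/(2d)}$ with $b_d'=\min(b_d,1)/(d+2)$.
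\end{proof}

Some restriction on the class of convex sets in Theorem \ref{main} is also necessary. Let $F=e(H')$, where $H'$ is uniform on the unit circle, and let $F'$ be any discrete law. Consider the open unit disc, and its union with the points of the circle that are not atoms of $F'$. These two convex sets have the same $F'$-measure, while their $F$-measures differ by at least $e^{-1}$.

\section{Conclusions}

A sum of $n$ Poisson terms with fixed coefficients can match any infinitely divisible law on $\R^d$, over all half-spaces, to order $n^{-1/2-1/(2d)}$, and this order is exact in the worst case. It is the same order at which $n$ points can match an arbitrary probability measure, so passing from one jump to infinitely many costs only a constant factor. For completely random priors without drift or fixed atoms, the number of terms that suffices for a given accuracy on finitely many test functions can therefore be stated without reference to the prior.

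The coefficients do depend on the prior and on the test functions. Our constants are large, and we have not given an efficient way to compute the coefficients. A particular prior may also admit a faster rate than the uniform one.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aistleitner, C., Bilyk, D. and Nikolov, A. (2018). Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2016)}, 169--180. Springer.
\item Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. \emph{Combinatorica}, 10, 115--136.
\item Al-Labadi, L. (2016). On metrizing vague convergence of random measures with applications on Bayesian nonparametric models. arXiv preprint.
\item Arak, T. V. and Zaitsev, A. Yu. (1988). Uniform limit theorems for sums of independent random variables. \emph{Proc. Steklov Inst. Math.}, 174.
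\item Arras, B. and Houdr\'e, C. (2019). \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer.
\item Assouad, P. (1983). Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 33, 233--282.
\item Byczkowski, T., Nolan, J. P. and Rajput, B. (1993). Approximation of multidimensional stable densities. \emph{J. Multivariate Anal.}, 46, 13--31.
\item Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. \emph{Bernoulli}, 25, 1256--1288.
\item Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. \emph{Duke Math. J.}, 113, 399--419.
\item Chi, Z. (2014). Nonnormal small jump approximation of infinitely divisible distributions. \emph{Adv. Appl. Probab.}, 46, 963--984.
\item Damien, P., Laud, P. W. and Smith, A. F. M. (1995). Approximate random variate generation from infinitely divisible distributions with applications to Bayesian inference. \emph{J. Roy. Statist. Soc. B}, 57, 547--563.
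\item Dudley, R. M. (1999). \emph{Uniform Central Limit Theorems}. Cambridge University Press.
\item Fox, J., Kwan, M. and Spink, H. (2023). Geometric and o-minimal Littlewood--Offord problems. \emph{Ann. Probab.}, 51, 101--126.
\item Gnedenko, B. V. and Kolmogorov, A. N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 69, 217--232.
\item Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.}, 18, 1259--1294.
\item Kallenberg, O. (2017). \emph{Random Measures, Theory and Applications}. Springer.
\item Kim, Y., James, L. and Weissbach, R. (2012). Bayesian analysis of multistate event history data: beta-Dirichlet process prior. \emph{Biometrika}, 99, 127--140.
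\item Lee, J. (2007). Sampling methods of neutral to the right processes. \emph{J. Comput. Graph. Statist.}, 16, 656--671.
\item Lee, J., Miscouridou, X. and Caron, F. (2019). A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.
\item Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44, 1573--1582.
\item Matou\v sek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.}, 13, 593--601.
\item Matou\v sek, J. (1999). \emph{Geometric Discrepancy}. Springer.
\item Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33, 659--680.
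\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\end{list}

\appendix
\section{Results Quoted in the Proofs}

\noindent\textbf{(A1) Packing} (Haussler, 1995; Matou\v sek, 1999, Lemma 5.14). Let $v>1$. If a class cuts at most $K_0m^v$ subsets from every set of $m$ points, then it satisfies Definition \ref{adm}(i), with $K$ depending only on $K_0$ and $v$. The cited lemma bounds separated subfamilies under the uniform measure on a finite set. It extends to discrete measures by repeating points and approximating the weights by rationals.

\medskip\noindent\textbf{(A2) VC classes} (Assouad, 1983; Dudley, 1999). If a class has VC dimension $k$, its dual class has VC dimension less than $2^{k+1}$. Under any probability measure, an $\epsilon$-separated subfamily of a class of VC dimension $k$ has at most $\epsilon^{-w}$ members for $\epsilon\le1/2$, with $w$ depending only on $k$. Empirical measures converge almost surely, uniformly over any VC class that is Borel parametrized as in Definition \ref{adm}. These facts apply under Definition \ref{adm}(i): if $k$ points are shattered, take $P$ uniform on them and $\epsilon=1/4$, and Hoeffding's inequality gives $e^{k/8}\le K4^v$.

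\medskip\noindent\textbf{(A3) Partial colouring} (Lovett and Meka, 2015). Let $t_1,t_2,\ldots\in\R^N$ and let the thresholds $\gamma_1,\gamma_2,\ldots\ge0$ satisfy $\sum_je^{-\gamma_j^2/16}\le N/16$. Then some $\chi\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi,t_j\rangle|\le\gamma_j|t_j|_2$ for all $j$. The cited theorem has finitely many vectors and coordinates arbitrarily close to $\pm1$. The present form follows by compactness.

\medskip\noindent\textbf{(A4) Convex sets} (Ranga Rao, 1962, Theorem 4.2). If probability measures on a Euclidean space converge weakly to a law that gives zero mass to the boundary of every convex set, then they converge uniformly over convex Borel sets.

\medskip\noindent\textbf{(A5) Continuity} (Sato, 1999, Theorem 27.4). An infinitely divisible law on $\R$ with a nonzero Gaussian part or an infinite L\'evy measure has no atoms.

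\medskip\noindent\textbf{(A6) Orthants} (Aistleitner, Bilyk and Nikolov, 2018). For every Borel probability measure on $[0,1]^d$ and every $m\ge2$, there are $m$ points whose empirical distribution function is uniformly within $C_d(\log m)^{d-1/2}/m$ of that of the measure. By rescaling, this bounds $a_m(\cS)$ for the class of orthants.

\end{document}
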